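\documentclass{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Failure of global stability in the Rate Control Protocol (RCP) fluid model, and a redesign that is stable for all gains and constant delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Rate Control Protocol (RCP), each router divides a gain $a$ by a traffic-weighted average of round-trip times. If this average is held constant, a single link without queue feedback is known to be globally stable for $a<1/2$. We show that in the full fluid model no gain is globally stable for all delays. For every $a>0$ there is a single link, without queue feedback, that has a periodic solution of arbitrarily low utilization. We then change the way routers use the round-trip time: each packet is weighted by the ratio of the current advertised rate to the rate advertised one round trip earlier. When delays are constant, round-trip times are known exactly and queue feedback is absent, the resulting fluid model converges globally on every network, for all delays and all constant positive gains. This holds for proportional fairness, for weighted $\alpha$-fairness with $\alpha\geq1$, and for max-min fairness. Any positive amount of queue feedback makes the equilibrium unstable for some gains.
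\end{abstract}

\begin{IEEEkeywords}
Rate control protocol, delay systems, global stability, fairness, communication networks
\end{IEEEkeywords}

\section{Introduction}
Explicit congestion control lets routers tell sources how fast to send, so that congestion need not be inferred from loss or delay \cite{katabi,dukkipati}. In the Rate Control Protocol (RCP) \cite{dukkipati}, a router advertises one rate to all of its flows. It adjusts that rate in response to the rate mismatch and the queue size. To allow for feedback delay, it divides its gain $a$ by an average of the round-trip times reported in packet headers.

Near equilibrium this design works well. For the proportionally fair variant without queue feedback, Kelly, Raina and Voice \cite{krv} obtained the local stability condition $a<\pi/2$, whatever the topology and the delays. Voice and Raina \cite{vr} proved that the max-min variant is globally stable without delays, and gave local conditions with delays. Queue feedback can produce a subcritical Hopf bifurcation \cite{arv}, and instability of RCP in certain topologies is reported in \cite{jain}.

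Our starting point is the paper of Voice, Abuthahir and Raina \cite{var}. They proved that $a<1/2$ gives global stability on a single link with heterogeneous delays and no queue feedback. Their condition with queue feedback is more restrictive, and on this basis they favored using rate mismatch alone. The appeal of $a<1/2$ is that it involves no network parameters. However, their theorem takes the average round-trip time to be constant, whereas in the model of \cite{krv,var} it is weighted by the current flow rates. This leaves two questions. Does any fixed gain make the full model globally stable? If not, can a router achieve global stability with the information that RCP already gives it?

We first show that no fixed gain does so, even on one link. For every $a>0$, we construct a link without queue feedback that has a periodic solution whose mean load is an arbitrarily small fraction of capacity. This example uses a non-zero delay from some sources to the link. When all such forward delays are zero, we obtain large persistent oscillations on one link for every $a>1$, and on two links for every $a<\pi/2$. With queue feedback, for every gain, there is a link on which the model breaks down in finite time.

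We then answer the second question positively. Let the router weight each packet by the ratio of its current rate to the rate it advertised one round trip earlier. The sources and headers are unchanged, and no per-flow state is needed. Suppose that delays and gains are constant, that headers give the exact round-trip time, and that there is no queue feedback. We prove that the flow rates then converge to the fair allocation from all positive initial data, on every network, with no condition on the size of the gains or delays. For proportional fairness and a standard initial state, we also bound the transient in terms of the mean round-trip time. With queue feedback, even local stability fails at large gains.

Earlier conditions that scale to arbitrary networks, such as those of \cite{krv,paganini}, are mostly local. Global results for dual algorithms, such as \cite{pdl,peet}, restrict the gain in terms of the delays. The delay-independent global results of \cite{ying,ranjan} concern primal algorithms and limit the steepness of the link price functions, so the capacity constraints are represented only approximately. JetMax \cite{jetmax} is a delay-insensitive max-min design with its own source rule. We are not aware of a published algorithm that is proved to reach exact proportional fairness globally for all networks, delays and gains.

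Several ingredients of our design have precedents. The weighting is a multiplicative form of the Smith predictor \cite{smith}, whose use in congestion control goes back at least to \cite{mascolo}. Dividing the load by an earlier advertised rate to estimate the number of flows appears in \cite{fulton,dukkipati}. Without delays, our proportionally fair update is a continuous-time form of Cover's multiplicative algorithm \cite{cover}, and relative entropy is the classical tool for its analysis \cite{ct}. Averaging delayed iterates gives delay-free step sizes in master--worker optimization \cite{mim,chraibi}. Storing part of a Lyapunov functional in the delay lines is familiar from teleoperation \cite{anderson}.

Section II describes the model. Section III gives the counterexamples. Section IV proves global stability of the redesigned protocol and discusses queue feedback. Section V summarizes the contributions.

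\section{RCP Model}
We use the model of \cite{krv,var}. There is a finite set $J$ of links and a finite set $S$ of routes. Each route $r$ carries one flow and uses a non-empty set of links, written $j\in r$. Several routes may use the same links, and every link is used. Link $j$ has capacity $C_j$, and its advertised rate obeys
\begin{equation}
\dot R_j(t)=\frac{aR_j(t)}{C_j\overline T_j(t)}\Big(C_j-y_j(t)-b_jC_jp_j\big(y_j(t)\big)\Big),
\label{eq:rcp}
\end{equation}
where $a>0$, $b_j\geq0$, and
\begin{align}
y_j(t)&=\sum_{r:j\in r}x_r(t-T_{rj}),\label{eq:load}\\
\overline T_j(t)&=\frac{\sum_{r:j\in r}x_r(t)T_r}{\sum_{r:j\in r}x_r(t)},\label{eq:avg}\\
x_r(t)&=\Big(\sum_{j\in r}R_j(t-T_{jr})^{-1}\Big)^{-1},\label{eq:source}\\
p_j(y)&=\frac{\sigma_j^2y}{2(C_j-y)},\qquad \sigma_j>0.\label{eq:queue}
\end{align}
The forward delay $T_{rj}$ and the return delay $T_{jr}$ are non-negative constants. They add up to the round-trip time $T_r>0$ for each $j\in r$. Queueing delay is neglected. If $b_j=0$ the queue term is absent, while if $b_j>0$ the model is defined only for $y_j<C_j$.

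Initial data are positive continuous functions $R_j$ on $[-2\max_rT_r,0]$. As in \cite{var}, global stability means convergence of the flow rates to equilibrium from all initial data. We drop the index $j$ when there is one link.

Two special cases are worth noting. On a single link with equal return delays, $\overline T$ is constant, and the theorem of \cite{var} applies. If instead all forward delays are zero, then \eqref{eq:avg} is exactly the mean round-trip time of the packets now arriving at the link.

\section{Failure of Global Stability}
When $R$ rises quickly, flows with short delays respond first. This lowers $\overline T$, which makes $R$ rise faster still. We show that the effect can be made strong at any gain.

\begin{theorem}\label{thm:one}
Let $a>0$ and $\epsilon>0$, and consider (\ref{eq:rcp}--\ref{eq:queue}) on a single link.
\begin{enumerate}
\item[(i)] If $b=0$, then the capacity, flows and delays can be chosen so that there is a positive periodic solution whose load has time average below $\epsilon C$ and maximum above $C/\epsilon$.
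\item[(ii)] If $b=0$ and $a>1$, then they can be chosen, with zero forward delays, so that every solution starting from a small enough constant rate has $\liminf y(t)<\epsilon C$ and $\limsup y(t)>C/\epsilon$.
\item[(iii)] For any $b,\sigma>0$, they can be chosen, with zero forward delays, so that along every solution starting from a small enough constant rate the load reaches $C$ in finite time.
\end{enumerate}
\end{theorem}

All three parts use one family of links. Fix $0<\beta<a$, let $L$ be a large integer, and put $\Lambda=\ln L$ and $C=L$. For $s=1,\dots,L$, take $Lw_s$ flows with forward delay zero and return delay $s$, where
\begin{equation*}
w_s=\lceil Ls^{\beta-1}\rceil/L.
\end{equation*}
Thus $w_1=1$, $w_s\geq1/L$, and $w_s/s^{\beta-1}\to1$ uniformly in $s$ as $L\to\infty$. Add $KL$ \emph{extra flows} with return delay $L$ and round-trip time $H$, where
\begin{equation*}
K\in\{0,\lceil\Lambda^7\rceil\},\qquad L\leq H\leq L\Lambda^8.
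\end{equation*}
Write $v=\ln R$. For a further parameter $\ell\in[\Lambda,L]$, consider
\begin{equation}
\dot v(t)=aF\big(Y(t)\big)/\overline T(t),\label{eq:aux}
\end{equation}
where
\begin{align*}
F(Y)&=1-Y-\frac{b\sigma^2Y}{2(1-Y)},\\
Y(t)&=\sum_{s=1}^Lw_sR(t-s)+KR(t-\ell),\\
Z(t)&=\sum_{s=1}^Lw_sR(t-s)+KR(t-L),\\
\overline T(t)&=\frac{1}{Z(t)}\Big(\sum_{s=1}^Lsw_sR(t-s)+HKR(t-L)\Big).
\end{align*}
This is the RCP model with $Y=y/C$, except that the load of the extra flows has lag $\ell$ in place of $H$. The two equations agree if $\ell=H$, and also along any solution of period $H-\ell$.

All lags in \eqref{eq:aux} lie in $[1,L]$, so it can be solved by the method of steps. Solutions exist for all time if $b=0$, and until $Y$ reaches $1$ if $b>0$. For $t>0$ we have
\begin{equation}
1\leq\overline T(t)\leq H,\qquad \dot v(t)\leq a.\label{eq:basic}
\end{equation}

Below, implied constants and the required size of $L$ depend only on $a$, $\beta$ and $b\sigma^2$ (and, at the end, on $\epsilon$). A quantity is \emph{negligible} if it is $O(L^{-n})$ for every $n$. For example, $e^{-\Lambda^2}$ is negligible, while the sum of all coefficients in $Y$, $Z$ and $Z\overline T$ is bounded by a power of $L$. We call a time $t\geq0$ \emph{quiet} if
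\begin{equation*}
v(t)=\max_{[t-L,t]}v\leq-\Lambda^4.
\end{equation*}
At a quiet time $Y$ is negligible. The first lemma says that a quiet time is followed by a sharp burst.

\begin{lemma}\label{lem:burst}
There are constants $c,\lambda_*\in(0,1)$ such that the following holds for all large $L$. If $t_0$ is quiet, then there is $t_1\geq t_0+1$ with $R(t_1)=c$, with $\dot v>0$ on $(t_0,t_1]$, and with
\begin{gather}
R(t_1-u)\leq ce^{-\lambda_*u}+e^{-\Lambda^4/2},\quad 0\leq u\leq t_1-t_0+L,\label{eq:front}\\
t_1-t_0=O\big(L\Lambda^3+|v(t_0)|\big).\label{eq:time}
\end{gather}
\end{lemma}
\begin{IEEEproof}
Choose $\beta<\beta'<\gamma<a'<a$, and $\eta\in(0,1)$ with $aF\geq a'$ on $[0,\eta]$. By comparison with integrals,
\begin{equation*}
\lambda\,\frac{\sum_{s\geq1}s^\beta e^{-\lambda s}}{\sum_{s\geq1}s^{\beta-1}e^{-\lambda s}}\to\frac{\Gamma(\beta+1)}{\Gamma(\beta)}=\beta\quad\text{as }\lambda\downarrow0.
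\end{equation*}
Fix $\lambda_*<1$ so that the left side is at most $\beta'$ for $0<\lambda\leq\lambda_*$. Fix $c<1$ with $4c\sum_{s\geq1}s^{\beta-1}e^{-\lambda_*s}<\eta$.

Let $t_1$ be the first time after $t_0$ at which $R=c$ or $Y=\eta$. On $(t_0,t_1]$ we have $\dot v\geq a'/\overline T\geq a'/H$, so $t_1$ is finite. We claim that, for times in $(t_0,t_1]$, for $h\geq v(t_0)$ and for $0<\lambda\leq\lambda_*$,
\begin{equation}
\begin{split}
&\text{if $\dot v\geq\lambda$ whenever $v\geq h$,}\\
&\text{then $\dot v\geq a'\lambda/\gamma$ whenever $v\geq h+\Lambda^2$.}
\end{split}\label{eq:step}
\end{equation}
Suppose $v(t)\geq h+\Lambda^2$, and let $t-m\in[t_0,t]$ be the time at which $v=h$. By \eqref{eq:basic}, $m\geq1$ and $Z(t)\geq R(t-1)\geq e^{-a}R(t)$. We split the numerator of $\overline T(t)$ into three parts.

First, at lags greater than $m$ the rate is at most $e^{-\Lambda^2}R(t)$. These terms make a negligible contribution to $\overline T(t)$.

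Second, $e^{\lambda s}R(t-s)$ is non-increasing in $s$ for $s\leq\min(m,L)$. Multiplying a distribution on the integers by a non-negative, non-increasing function and renormalizing cannot increase its mean. Apply this to the weights $s^{\beta-1}e^{-\lambda s}$. It follows that the terms $sw_sR(t-s)$ with $s\leq\min(m,L)$ contribute at most $(1+o(1))\beta'/\lambda$.

Third, if $m\geq L$ we must still account for the extra flows. In this case $Z(t)\geq e^{\lambda L/2}R(t-L)\sum_{s\leq L/2}w_s$, so they contribute
\begin{equation*}
O\big(HKL^{-\beta}e^{-\lambda L/2}\big)=O\big(HKL^{-1-\beta}/\lambda\big)=o(1/\lambda).
\end{equation*}
These estimates are uniform in $\lambda$ and $h$. Hence $\overline T(t)\leq\gamma/\lambda$, which proves \eqref{eq:step}.

Start from $h=v(t_0)$ and $\lambda=a'/H$, and apply \eqref{eq:step} $O(\Lambda)$ times. We find that $\dot v\geq\lambda_*$ once $v$ has risen by $O(\Lambda^3)$. In particular this holds whenever $v\geq-\Lambda^4/2$. Since $R(t_1)\leq c$, we obtain \eqref{eq:front}. Therefore
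\begin{equation*}
Y(t_1)\leq\eta/2+Ke^{-\lambda_*\ell}+o(1)<\eta,
\end{equation*}
and so $R(t_1)=c$. By \eqref{eq:basic}, $t_1\geq t_0+1$.

Finally, for $t_0+L\leq t\leq t_1$, the rate is increasing on $[t-L,t]$. Hence $\overline T(t)\leq L+HK/\sum_sw_s\leq2L$. The initial rise of $O(\Lambda^3)$ therefore takes time $O(L\Lambda^3)$, and the rest takes at most $|v(t_0)|/\lambda_*$. This gives \eqref{eq:time}.
\end{IEEEproof}

Put $c'=ce^{-a}$. From \eqref{eq:basic},
\begin{equation}
R\geq c'\quad\text{on }[t_1-1,t_1].\label{eq:top}
\end{equation}
Also $Y(t)\geq R(t-1)\geq e^{-a}R(t)$ for $t\geq t_0+1$. So, when $b=0$, the rate decreases whenever it exceeds $e^a$, and
\begin{equation}
R(t)\leq e^a\quad\text{for all }t\geq t_0-L.\label{eq:cap}
\end{equation}
The second lemma says that a deep fall leads to another quiet time.

\begin{lemma}\label{lem:return}
Let $b=0$, let $L$ be large, and let $t_0,t_1$ be as in Lemma~\ref{lem:burst}. Suppose $v(t_2)\leq-2\Lambda^4$ for some $t_2>t_1$. Then the first time $t_3>t_2$ with $v(t_3)=-\Lambda^4$ is finite and quiet. If $t_3>t_2+2L$, then $t_2+2L$ is also quiet.
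\end{lemma}
\begin{IEEEproof}
If $t_3>t_2+2L$, then $Y$ is negligible on $[t_2+L,t_2+2L]$, so $v$ increases there. Hence $t_2+2L$ is quiet, and $t_3$ is finite by Lemma~\ref{lem:burst}.

Suppose $t_3$ is not quiet. Then $v(t')>-\Lambda^4$ for some $t'\in[t_3-L,t_2)$. Replacing $t'$ by $t_1$ if necessary, we may assume $t'\geq t_1$. By \eqref{eq:basic}, $v\geq-\Lambda^4-a$ on $[t'-1,t']$. For $t\in[t_2,t_3]$, the term $s=\lceil t-t'\rceil$ then gives
\begin{equation*}
Z(t)\geq L^{-1}e^{-\Lambda^4-a}.
\end{equation*}
Let $t_4\in(t_2,t_3)$ be the first time after $t_2$ with $v=-\Lambda^4-\Lambda^2$. For $t\in[t_2,t_4]$, the terms with lag at most $t-t_2$ form a negligible fraction of $Z(t)$. All other terms come from flows with round-trip time greater than $t-t_2$. Thus $\overline T(t)\geq\max\big(1,(t-t_2)/2\big)$. Since $t_4-t_2\leq L$, integrating \eqref{eq:aux} gives
\begin{equation*}
\Lambda^4-\Lambda^2\leq v(t_4)-v(t_2)\leq2a(1+\Lambda),
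\end{equation*}
which is false for large $L$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:one}]
(i) Take $\beta<\min(a,1)$, $K=\lceil\Lambda^7\rceil$ and $\ell=\Lambda$. Put $B=ae^a(4+K)$. Let $\mathcal K$ be the set of $B$-Lipschitz functions $\psi$ on $[-L,0]$ with $\psi\leq\psi(0)=-\Lambda^4$. This set is convex, and compact in the uniform norm. Given $(\psi,H)\in\mathcal K\times[L,L\Lambda^8]$, solve \eqref{eq:aux} with $v=\psi$ on $[-L,0]$. Time $0$ is quiet. Let $t_1$ be given by Lemma~\ref{lem:burst}, and put $t_2=t_1+\ell$.

For $t\in[t_2-1,t_2]$, \eqref{eq:top} gives $Y(t)\geq Kc'$ and $Z(t)\geq c'/L$. By \eqref{eq:front}, the rate is negligible at all lags in $[\ell+\Lambda^2,L]$. These include the lag $L$ with which the extra flows enter $\overline T$. Hence $\overline T(t)\leq2\Lambda^2$, and by \eqref{eq:cap},
\begin{equation*}
v(t_2)\leq a-\frac{a(Kc'-1)}{2\Lambda^2}\leq-2\Lambda^4.
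\end{equation*}
Lemma~\ref{lem:return} now gives a quiet time $t_3$. Since $R(t_1)=c$, we must have $t_3>t_1+L$.

Next we show that $|\dot v|\leq B$. Write $Y_0=\sum_sw_sR(t-s)$. Each term is at most $e^a$, because $w_s\leq1$. So at least half of $Y_0$ comes from lags greater than $Y_0/(2e^a)$. The extra flows have the largest round-trip time and can only raise the average. Hence $\overline T\geq\max\big(1,Y_0/(4e^a)\big)$. As $Y\leq Y_0+Ke^a$, the bound follows.

By \eqref{eq:time}, $t_2=O(L\Lambda^3)$. If $t_3>t_2+2L$, then $t_2+2L$ is quiet and $|v(t_2+2L)|\leq|\ln c|+3LB$, so \eqref{eq:time} applies again. In either case $t_3=O(L\Lambda^7)$. Therefore
\begin{equation*}
(\psi,H)\mapsto\big(v(t_3+\cdot),\,t_3+\ell\big)
\end{equation*}
maps $\mathcal K\times[L,L\Lambda^8]$ into itself. Solutions depend continuously on $(\psi,H)$, and $t_1$ and $t_3$ are first crossing times at which $\dot v>0$. So the map is continuous, and it has a fixed point by Schauder's theorem. The fixed point gives a solution of \eqref{eq:aux} with period $t_3=H-\ell$. Extended periodically, it satisfies $R(t-\ell)=R(t-H)$, and so it solves the RCP model.

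The maximum of $Y$ is at least $Kc'$. Using \eqref{eq:front} on $[0,t_1]$, \eqref{eq:cap} on $[t_1,t_2]$, and $v\leq-\Lambda^4$ on $[t_2,t_3]$, we get $\int_0^{t_3}R\,dt=O(\Lambda)$. The time average of $Y$ is therefore
\begin{equation*}
\frac{K+\sum_sw_s}{t_3}\int_0^{t_3}R\,dt=O\big(L^{\beta-1}\Lambda\big).
\end{equation*}
Taking $L$ large proves (i).

(ii) Take $1<\beta<a$, $K=0$ and $\ell=H=L$. If the initial rate is a constant not exceeding $e^{-\Lambda^4}$, then time $0$ is quiet. Let $t_0$ be any quiet time, with $t_1$ as in Lemma~\ref{lem:burst}. For $L/2\leq u\leq L$, the term $s=\lceil u\rceil$ and \eqref{eq:top} give
\begin{equation*}
Y(t_1+u)\geq c'(L/2)^{\beta-1}.
\end{equation*}
Since $\overline T\leq L$,
\begin{equation*}
v(t_1+L)\leq a-\frac a2\Big(c'(L/2)^{\beta-1}-1\Big)\leq-2\Lambda^4.
\end{equation*}
By Lemma~\ref{lem:return} there is a quiet time later than $t_0+L$. So $Y$ is negligible at arbitrarily late times, and is at least $c'(L/2)^{\beta-1}$ at arbitrarily late times.

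(iii) Take any $\beta\in(0,a)$, $K=\lceil\Lambda^7\rceil$ and $\ell=H=L$, and start as in (ii). If the solution continued with $Y<1$ up to time $t_1+L$, then we would have $Y(t_1+L)\geq Kc>1$, a contradiction.
\end{IEEEproof}

Part (i) relies on a tuned forward delay, and we make no claim about the stability of its periodic solution. With a second link, small gains fail without any forward delay. The next example uses short flows that are bottlenecked elsewhere, a device used for XCP in \cite{andrew}.

\begin{theorem}\label{thm:two}
Let $0<a<\pi/2$ and $\epsilon>0$. There is a network with capacities $C_1=2$ and $C_2=1$, two distinct round-trip times, zero forward delays and $b_1=b_2=0$, on which (\ref{eq:rcp}--\ref{eq:source}) has a solution with $\liminf x_r(t)<\epsilon$ and $\limsup x_r(t)>1/\epsilon$ for some route $r$.
\end{theorem}
\begin{IEEEproof}
One flow uses only link 1 and has round-trip time $1$. Another $M$ flows use both links and have round-trip time $\delta$. We choose $\delta$ small, and then $M$ large. Start from $R_1\equiv\delta$ and $R_2\equiv1/M$. Write $v=\ln R_1$ and $x(t)=e^{v(t-1)}$, and let $z(t)$ be the total rate of the $M$ flows. Then
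\begin{equation}
\dot v=\frac a2(2-z-x)\frac{z+x}{\delta z+x}.\label{eq:twolink}
\end{equation}

We first show that $z$ stays in $[1/2,3/2]$. As long as it does, $\dot v\leq a/\delta$, and $\dot v\leq0$ when $v(t-1)\geq1$. Hence $v\leq v_+=1+a/\delta$. In turn $\dot v\geq-ae^{v_+}/\delta$, and $\dot v\geq0$ when $v(t-1)\leq-1$. Hence $v\geq v_-=-1-ae^{v_+}/\delta$. These bounds do not involve $M$. Now $\nu=1/(MR_2)$ satisfies
\begin{equation*}
\dot\nu=\frac a\delta\,\nu\,(z-1),\qquad z(t)=\frac1{\nu(t-\delta)+\rho(t)},
\end{equation*}
where $\rho(t)=e^{-v(t-\delta)}/M\leq e^{-v_-}/M$. For $\rho=0$, the linearization at $\nu=1$ is $\dot u=-(a/\delta)u(t-\delta)$, which is exponentially stable for $0<a<\pi/2$ \cite{hale}. By variation of constants, $\nu$ stays within $1/10$ of $1$ when $\sup\rho$ is small enough. So, for large $M$, $z$ never reaches the ends of $[1/2,3/2]$.

Now suppose that $v\leq v(t_0)=\ln\delta$ on $[t_0-1,t_0]$, as holds for $t_0=0$. On $[t_0,t_0+1]$ we have $x\leq\delta$, and \eqref{eq:twolink} gives $\dot v\geq a/(40\delta)$. Thus $v\geq a/(100\delta)$ on $[t_0+1/2,t_0+1]$. Using \eqref{eq:twolink} one time unit later,
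\begin{equation*}
v(t_0+2)\leq v_+-\frac a4\big(e^{a/(100\delta)}-2\big)<\ln\delta-a/\delta.
\end{equation*}
So $v$ stays below $\ln\delta$ for more than one time unit. After that it rises at rate at least $a/(40\delta)$ until it reaches $\ln\delta$, where the supposition holds again. Hence $\liminf x\leq\delta$ and $\limsup x\geq e^{a/(100\delta)}$.
\end{IEEEproof}

\section{Global Stability}
We now remove the average round-trip time from the router. A packet of route $r$ that reaches link $j$ at time $t$ was sent in response to $R_j(t-T_r)$. Define the \emph{compensated load}
\begin{equation}
\hat y_j(t)=\sum_{r:j\in r}x_r(t-T_{rj})\frac{R_j(t)}{R_j(t-T_r)},\label{eq:yhat}
\end{equation}
and replace \eqref{eq:rcp} by
\begin{equation}
\dot R_j(t)=\kappa_jR_j(t)\big(C_j-\hat y_j(t)\big),\label{eq:new}
\end{equation}
with constants $\kappa_j>0$. To compute \eqref{eq:yhat}, a router needs only the round-trip time in each header and a record of its own past rates. Note that $\hat y_j=y_j$ when $R_j$ is constant.

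Write $\mu_j=1/R_j$ for the price of link $j$. We allow sources that are more general than \eqref{eq:source}:
\begin{equation}
x_r(t)=D_r\big(q_r(t)\big),\qquad q_r(t)=\sum_{j\in r}\mu_j(t-T_{jr}).\label{eq:demand}
\end{equation}
We assume that $D_r$ is a continuously differentiable, decreasing bijection of $(0,\infty)$, and that $qD_r(q)$ is non-decreasing. The choice $D_r(q)=1/q$ is \eqref{eq:source}. The choice $D_r(q)=(\omega_r/q)^{1/\alpha}$, with $\omega_r>0$ and $\alpha\geq1$, gives weighted $\alpha$-fairness \cite{mo}.

Let $U_r'=D_r^{-1}$, and let $\bar x$ maximize $\sum_rU_r(x_r)$ subject to $\sum_{r:j\in r}x_r\leq C_j$ for all $j$. It is unique and positive, since $U_r$ is strictly concave and $U_r'(0+)=\infty$. Put $\bar y_j=\sum_{r:j\in r}\bar x_r$. There are Lagrange multipliers $\bar\mu_j\geq0$, not necessarily unique, such that
\begin{equation}
\bar x_r=D_r(\bar q_r),\quad \bar q_r=\sum_{j\in r}\bar\mu_j,\quad \bar\mu_j(C_j-\bar y_j)=0.\label{eq:kkt}
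\end{equation}

We also treat the original source rule of RCP \cite{dukkipati,vr},
\begin{equation}
x_r(t)=\min_{j\in r}R_j(t-T_{jr}).\label{eq:maxmin}
\end{equation}
For this rule $\bar x$ denotes the max-min fair allocation. It is feasible, and each route $r$ has a bottleneck: a link $j\in r$ with $\bar y_j=C_j$ on which no route has a rate above $\bar x_r$ \cite{bg}.

\begin{theorem}\label{thm:main}
Consider (\ref{eq:yhat}--\ref{eq:new}) on any network, with any constant delays and any constants $\kappa_j>0$. Suppose that the sources all obey \eqref{eq:demand}, with $D_r$ as above, or all obey \eqref{eq:maxmin}. Then every solution with positive continuous initial data exists and is positive for all $t\geq0$, and $x_r(t)\to\bar x_r$ for every $r$. Under \eqref{eq:demand}, each price vector $\bar\mu\geq0$ satisfying \eqref{eq:kkt} is also stable in the sense of Lyapunov.
\end{theorem}
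\begin{IEEEproof}
In terms of prices, \eqref{eq:new} reads
\begin{equation}
\frac{\dot\mu_j(t)}{\kappa_j}=\sum_{r:j\in r}x_r(t-T_{rj})\mu_j(t-T_r)-C_j\mu_j(t).\label{eq:price}
\end{equation}
The right side is locally Lipschitz on positive data, and $\mu_j(t)\geq\mu_j(0)e^{-\kappa_jC_jt}$. So a solution continues for as long as the prices remain bounded.

\emph{Sources \eqref{eq:demand}.} Let $\phi(u)=u-1-\ln u$, and define
\begin{equation*}
h_j(u)=\begin{cases}\bar\mu_j\,\phi(u/\bar\mu_j),&\bar\mu_j>0,\\ u,&\bar\mu_j=0.\end{cases}
\end{equation*}
Each $h_j$ is convex and non-negative on $(0,\infty)$. Put
\begin{equation*}
m_{rj}(t)=\mu_j(t-T_{jr})\,x_r(t)/\bar x_r,
\end{equation*}
and define
\begin{align*}
V(t)={}&\sum_j\frac{h_j(\mu_j(t))}{\kappa_j}+\sum_r\sum_{j\in r}\bar x_r\int_{t-T_{jr}}^th_j\big(\mu_j(u)\big)\,du\\
&+\sum_r\sum_{j\in r}\bar x_r\int_{t-T_{rj}}^th_j\big(m_{rj}(u)\big)\,du.
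\end{align*}

First consider a link $j$. Since $T_{rj}+T_{jr}=T_r$, equation \eqref{eq:price} can be written $\dot\mu_j=\kappa_jC_j(m_j-\mu_j)$, where
\begin{equation*}
m_j(t)=\sum_{r:j\in r}\frac{\bar x_r}{C_j}\,m_{rj}(t-T_{rj}).
\end{equation*}
We have $C_jh_j(m_j(t))\leq\sum_{r:j\in r}\bar x_rh_j(m_{rj}(t-T_{rj}))$. If $\bar\mu_j>0$ this is Jensen's inequality, because $\bar y_j=C_j$. If $\bar\mu_j=0$ it is an identity. Using convexity, and then $\bar y_j\leq C_j$ and $h_j\geq0$, we obtain
\begin{align}
\frac{d}{dt}\frac{h_j(\mu_j)}{\kappa_j}&\leq C_j\big(h_j(m_j)-h_j(\mu_j)\big)\nonumber\\
&\leq\sum_{r:j\in r}\bar x_r\Big(h_j\big(m_{rj}(t-T_{rj})\big)-h_j\big(\mu_j(t)\big)\Big).\label{eq:link}
\end{align}

Next consider a route $r$, and put $\xi=x_r(t)/\bar x_r$. If $\xi\geq1$ then $q_r\leq\bar q_r$, so $q_r\xi\leq\bar q_r$ because $qD_r(q)$ is non-decreasing. If $\xi\leq1$, both inequalities are reversed. In either case $q_r(\xi-1)\leq\bar q_r(1-1/\xi)$. Hence
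\begin{align}
&\sum_{j\in r}\Big(h_j\big(m_{rj}(t)\big)-h_j\big(\mu_j(t-T_{jr})\big)\Big)\nonumber\\
&\qquad=q_r(\xi-1)-\bar q_r\ln\xi\leq-\bar q_r\,\phi(1/\xi).\label{eq:route}
\end{align}

Now differentiate $V$. The right side of \eqref{eq:link} cancels two of the four boundary terms from the integrals. The other two form the left side of \eqref{eq:route}. Therefore
\begin{equation}
\dot V(t)\leq-\sum_r\bar x_r\bar q_r\,\phi\big(\bar x_r/x_r(t)\big).\label{eq:diss}
\end{equation}

In particular $h_j(\mu_j(t))\leq\kappa_jV(0)$. So the prices are bounded and the solution is global. Moreover, $\mu_j$ is bounded away from zero if $\bar\mu_j>0$, and every route has such a link. Thus $q_r$ stays in a compact subset of $(0,\infty)$. By \eqref{eq:price} the derivatives $\dot\mu_j$ are bounded, so $\phi(\bar x_r/x_r)$ is uniformly continuous. It is integrable by \eqref{eq:diss}, and so it tends to zero. Hence $x_r\to\bar x_r$. Finally, $V(0)\to0$ as the initial prices tend uniformly to $\bar\mu$, which gives Lyapunov stability.

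\emph{Sources \eqref{eq:maxmin}.} Now $x_r=1/q_r$, where $q_r(t)=\max_{j\in r}\mu_j(t-T_{jr})$. Each term of the sum in \eqref{eq:price} is at most $1$. So the prices are bounded and Lipschitz on $[0,\infty)$, and the solution is global.

We show that $g_r=\ln(x_r/\bar x_r)$ is absolutely integrable on $[0,\infty)$. This suffices: since $q_r$ is bounded, $|q_r-1/\bar x_r|$ is then integrable and uniformly continuous, so $x_r\to\bar x_r$. It also follows that $|x_r-\bar x_r|$ is integrable.

As in \cite{vr}, we use induction over the distinct fair rates, in increasing order. Let $\chi$ be one of them. Call a route \emph{settled} if $\bar x_r<\chi$, and assume that $g_r$ is absolutely integrable for all settled routes.

Let link $j$ carry $n\geq1$ unsettled routes. Let $S_j$ be the set of its settled routes, and put $A=\sum_{r\in S_j}\bar x_r$. Feasibility gives $A+n\chi\leq C_j$. Put $e_j=\max(\mu_j-1/\chi,0)$. From \eqref{eq:price}, for almost every $t$,
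\begin{equation*}
\frac{\dot e_j(t)}{\kappa_j}\leq\sum_{r\in S_j}\bar x_re_j(t-T_r)-C_je_j(t)+\rho_j(t),
\end{equation*}
where $\rho_j(t)=\sum_{r\in S_j}|x_r(t-T_{rj})-\bar x_r|\,\mu_j(t-T_r)$ is integrable. Integrating shows that $(C_j-A)\int_0^te_j$ is bounded. As $C_j>A$, the function $e_j$ is integrable. If $\bar x_r=\chi$, then
\begin{equation*}
-g_r(t)=\ln\big(\chi q_r(t)\big)\leq\chi\sum_{j\in r}e_j(t-T_{jr}).
\end{equation*}
So the negative part of $g_r$ is integrable whenever $\bar x_r\leq\chi$.

Now take any route with fair rate $\chi$, and let $j$ be its bottleneck. Define
\begin{equation*}
W(t)=\frac{\ln\mu_j(t)}{\kappa_j}+\sum_{r:j\in r}\bar x_r\int_{t-T_r}^t\ln\mu_j(u)\,du.
\end{equation*}
Put $\zeta_r=\mu_j(t-T_r)/\mu_j(t)$. Using $\bar y_j=C_j$ and $u-1\geq\ln u$,
\begin{align*}
\dot W(t)&=\sum_{r:j\in r}\bar x_r\Big(e^{g_r(t-T_{rj})}\zeta_r-1-\ln\zeta_r\Big)\\
&\geq\sum_{r:j\in r}\bar x_r\,g_r(t-T_{rj}).
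\end{align*}
Every route in this sum has $\bar x_r\leq\chi$, so the negative parts are integrable. Since $W$ is bounded above, the positive parts are integrable too. This completes the induction.
\end{IEEEproof}

We now return to the proportionally fair sources \eqref{eq:source}, and compare the two design options of \cite{var} for the compensated protocol.\\

\noindent\textbf{Case A} (with queue feedback): Suppose that the term $-bCp(y)$ of \eqref{eq:rcp} is restored in \eqref{eq:new}, with $b>0$. The queue is read from the buffer, so it depends on the actual load. For one link with $N$ flows of round-trip time $T$,
\begin{equation*}
\dot R(t)=\kappa R(t)\Big(C-NR(t)-bCp\big(NR(t-T)\big)\Big).
\end{equation*}
The equilibrium load $y^*<C$ satisfies $2(C-y^*)^2=bC\sigma^2y^*$, so $p'(y^*)=1/(by^*)$, as noted in \cite{var}. The linearization is therefore
\begin{equation*}
\dot u(t)=-\kappa y^*u(t)-\kappa Cu(t-T).
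\end{equation*}
For $k_1>k_0\geq0$, the equation $\dot u=-k_0u-k_1u(t-T)$ has a characteristic root with positive real part when $T\sqrt{k_1^2-k_0^2}>\arccos(-k_0/k_1)$ \cite{hale}. So, for every $b>0$, the equilibrium is unstable once
\begin{equation}
\kappa T>\frac{\arccos(-y^*/C)}{\sqrt{C^2-(y^*)^2}}.\label{eq:unstable}
\end{equation}

\noindent\textbf{Case B} (without queue feedback): Theorem~\ref{thm:main} applies for all gains, and \eqref{eq:diss} also bounds the transient. Let $N=|S|$, let $d$ be the largest number of links on a route, and put
\begin{equation*}
T_{\rm av}=\frac1N\sum_rT_r,\qquad\theta=\max_j\frac1{\kappa_jC_j}.
\end{equation*}

\begin{corollary}\label{cor:rate}
Consider (\ref{eq:yhat}--\ref{eq:new}) with sources \eqref{eq:source} and initial rates $R_j\equiv dC_j$. Let $0<\epsilon\leq1$. The total time during which $|\bar x_r/x_r(t)-1|\geq\epsilon$, averaged over the routes, is at most
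\begin{equation*}
4\epsilon^{-2}(\theta+2T_{\rm av})\ln(dN).
\end{equation*}
\end{corollary}
\begin{IEEEproof}
Here $\bar x_r\bar q_r=1$, so \eqref{eq:kkt} gives $\sum_jC_j\bar\mu_j=N$. Write $h_j^0=h_j(1/(dC_j))$. Since $C_j\bar\mu_j\leq N$,
\begin{equation*}
h_j^0\leq\frac1{dC_j}-\bar\mu_j+\bar\mu_j\ln(dN).
\end{equation*}
As $|J|\leq dN$, we get $\sum_jC_jh_j^0\leq N\ln(dN)$. As $\bar x_r\leq C_j$ for $j\in r$, we get $\bar x_r\sum_{j\in r}h_j^0\leq\ln(dN)$. The initial values of $m_{rj}$ are constant, and by \eqref{eq:route} they satisfy $\sum_{j\in r}h_j(m_{rj})\leq\sum_{j\in r}h_j^0$. Hence
\begin{equation*}
V(0)\leq N(\theta+2T_{\rm av})\ln(dN).
\end{equation*}
Now integrate \eqref{eq:diss}, and use $\phi(u)\geq\epsilon^2/4$ for $|u-1|\geq\epsilon$.
\end{IEEEproof}

\noindent\textbf{Discussion:} Theorems~\ref{thm:one} and~\ref{thm:two} do not contradict the theorem of \cite{var}, which concerns a constant $\overline T$. They show that its conclusion does not pass to the average \eqref{eq:avg}, and that lowering the gain is no remedy. For $b=0$ and $a<\pi/2$, the examples satisfy the local stability condition of \cite{krv}, so linearization cannot detect the failure. The examples use very many flows and widely spread delays. They rule out a guarantee that is independent of the network, but say little about typical traffic.

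For the compensated protocol, the two design options differ in kind. Stability for all networks, delays and gains holds when $b=0$, by Theorem~\ref{thm:main}, and fails for every $b>0$, by \eqref{eq:unstable}. This supports the preference of \cite{var} for rate mismatch alone, which there rested on a comparison of sufficient conditions. Spare capacity can still be reserved, by using a smaller target in place of $C_j$ in \eqref{eq:new}.

Removing the restriction on the gain does not force the protocol to be slow. Since $\kappa_j$ is arbitrary, $\theta$ can be made as small as desired. The bound of Corollary~\ref{cor:rate} then depends on the mean round-trip time, and not on the largest. It does not depend on the capacities, and it depends on the size of the network only through $\ln(dN)$.

\section{Contributions}
We asked whether RCP can be made globally stable without tuning it to the network. In the fluid model with traffic-weighted round-trip averaging it cannot: every gain fails on some single link, with or without queue feedback. If routers use the same round-trip information to compensate the measured load, and omit queue feedback, then the rates converge on every network for all constant gains and delays. One router rule serves for proportional, weighted $\alpha$-fair ($\alpha\geq1$) and max-min allocations.

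Some questions remain open. For the original model, we have not settled the case of a single link with zero forward delays, $b=0$ and $a\leq1$. For the compensated protocol, we assumed a fixed set of flows and exact, constant round-trip times. The effects of measurement error, queueing delay, and flow arrivals and departures are natural next steps.

\end{document}
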